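# Q-Score Matching with Linear Features over a Finite Horizon: Polynomial Time with Resets, NP-Hard Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-score matching trains a diffusion policy by regressing its score onto a constant multiple of the action gradient of its Q-function. We ask whether a model that can represent a fixed point of this update can also learn to match its return. We answer this question for scores that are linear in $d$ bounded features, in a continuous-time model with bounded returns and nondegenerate action noise. We assume that one classical fixed point lies in the score class. We use no critic class and assume no Bellman completeness, coverage, concavity or mixing.

Over a finite horizon, and with resets to visited states, a variant of Q-score matching comes within $\varepsilon$ of the return of the fixed point using polynomially many rollouts and least-squares problems. Without resets, a computationally inefficient method has regret $\tilde O(d^2\sqrt N)$ over $N$ episodes, up to a scale factor. Unless NP = RP, polynomial time becomes impossible if we remove the resets, or if we keep them and replace the finite horizon by discounting. Both hardness results hold for a scalar action.

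## 1. Introduction

Reinforcement learning (RL) with continuous actions contains a difficult inner problem. Even when the Q-function is known, acting on it means maximizing a nonconcave function or sampling from a multimodal density. Diffusion policies replace this step by a stochastic flow of the action along a learned vector field, the score.

Psenka et al. (2024) proposed to learn the score $\Psi$ by *Q-score matching* (QSM), which repeatedly regresses $\Psi$ onto $\alpha\nabla_aQ^\Psi$. Their theory gives a necessary condition for optimality, and they leave convergence rates open. Behind that question lies a more basic one. *If the score model can represent a solution of $\Psi=\alpha\nabla_aQ^\Psi$, can a policy that good be learned efficiently?*

For ordinary policies the analogous answer is negative. Even an optimal Q-function that is exactly linear in known features can require exponentially many simulator calls (Weisz et al., 2021).

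For diffusion policies with linear score models, the answer is different. When the action follows a diffusion, the advantage of a QSM fixed point is a quadratic function of its score. This has two consequences. Observed returns can test a candidate score without a critic, and a small error in the score costs only its square in value. We obtain the following classification, where "hard" means that polynomial time would imply NP = RP.

| Setting | Number of rollouts | Time, online | Time, with resets |
|---|---|---|---|
| Finite horizon | polynomial (Thm. 4.3) | hard (Thm. 4.4a) | **polynomial** (Thm. 4.1) |
| Discounted | polynomial (Thm. 4.3) | hard (Thm. 4.4b) | hard (Thm. 4.4b) |

The efficient algorithm never maximizes over actions, never samples from a Boltzmann density, and never differentiates through the sampler. Its number of rollouts has no explicit dependence on the state or action dimension. It modifies QSM in its regression target and its data collection. We make no claim about the unmodified iteration.

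Section 2 sets up the model, and Section 3 derives the identity on which the algorithms rest. Section 4 states the results. All proofs are in Appendix A.

### 1.1 Related work

#### 1.1.1 Diffusion models in reinforcement learning

**Q-score matching.** The joint state–action dynamics and the fixed-point equation come from Psenka et al. (2024). Hua et al. (2025) add a quadratic cost on the score and prove policy improvement for exact Q-functions. Our regression target contains the same cost.

**Statistical guarantees.** Mou (2025, 2026) uses ellipticity to learn value functions of controlled diffusions from a given value class. Jiao et al. (2026) propagate critic and actor errors through policy iteration for diffusion policies, and Vu et al. (2026) study the trade-off between expressivity and estimation. Blanchet et al. (2026) bound regret in diffusion environments by squared action-gradient errors of a critic. Our question is the cost of learning, including exploration and computation, when only one score is assumed representable.

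#### 1.1.2 Realizability and computation

**Lower bounds.** Realizability alone does not make RL sample efficient (Du et al., 2020; Weisz et al., 2021, 2022; Wang et al., 2021). Kane et al. (2022) prove computational hardness in a statistically tractable linear model. Their instances are deterministic and have a finite horizon, a case that is easy in our model (Corollary 4.2), so we need a different reduction. We follow them in starting from uniquely satisfiable formulas, and we follow Wang et al. (2021) in using random termination. Our reduction also uses the approachability argument of Blackwell (1956) and signed versions of the local distributions of Sherali and Adams (1990).

**Resets.** The closest positive result is that of Foster et al. (2025). They show that discrete-time problems with a linear KL-regularized optimal Q-function are learnable with resets, in time that depends on a coverage coefficient of the base policy. They already exploit the fact that regularization limits error amplification. Theorem 4.1 treats diffusing actions and has no coverage coefficient. Theorem 4.4 shows that, in our model, neither the resets nor the finite horizon can be dropped. Our buffers are core sets in the sense of Yin et al. (2022). Rohatgi and Foster (2025) study the computational value of resets in block MDPs.

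**Online exploration.** Theorem 4.3 applies optimistic elimination with a low-rank Bellman error (Jiang et al., 2017; Dong et al., 2020; Du et al., 2021). What is specific to QSM is that the low rank follows from the fixed-point equation and need not be assumed.

#### 1.1.3 Stochastic optimal control

Lemma 3.1 is a standard verification argument, and a continuous-time form of the performance difference lemma (Kakade and Langford, 2002). The second-order behavior of policy iteration goes back to Kleinman (1968). Estimating a value gradient by correlating returns with Brownian increments is standard for backward SDEs (Gobet et al., 2005). The hard instances use the logarithmic transformation of Fleming (1978).

## 2. Problem formulation

### 2.1 Notation

We write $x=(t,s,a)$ for time, state and action, with $a\in\mathbb R^m$. The state may have discrete components. The unit ball of $\mathbb R^d$ is $\Theta$, and $\|v\|_M^2=v^\top Mv$. As in the QSM literature, "score" means the controlled drift of the action.

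### 2.2 Definitions

Between consecutive integer times,

$$ds=F(x)\,dt+\Sigma_s(x)\,dB^s_t,\qquad da=(b(x)+u_t)\,dt+\sigma_t\,dB_t. \tag{1}$$

Here $B^s$ and $B$ are independent Brownian motions, $b$ is a fixed base drift, and $\sigma_t\ge\sigma>0$ is a bounded noise schedule. At each integer time, $(s,a)$ is redrawn from a transition kernel $\mathcal P$. The identity kernel gives the joint dynamics of Psenka et al. with isotropic action noise. The choice $F=\Sigma_s=0$ gives a discrete-time MDP in which each action is denoised for one unit of time.

A *policy* is a bounded nonanticipating score $u$. We assume that (1) with $u=0$ defines a Markov process, so that Girsanov's theorem defines the controlled process. The setting is *episodic* if $\gamma=1$ and $T\in\mathbb N$, and *discounted* if $\gamma<1$ and $T=\infty$. Put

$$R=\int_0^T\gamma^t r(x_t)\,dt,\qquad J(u)=\mathbb E^uR,\qquad T_\gamma=\int_0^T\gamma^t\,dt .$$

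The return from every starting point is assumed to lie in $[0,1]$.

**Definition 2.1 (QSM fixed point).** Fix $\alpha>0$, and let $\mathcal L$ be the generator of (1) with $u=0$. A bounded field $\Psi^\circ$ is a *fixed point* if $\Psi^\circ=\alpha\nabla_aQ$ for a bounded classical solution of

$$(\partial_t+\mathcal L+\log\gamma)Q+\langle\Psi^\circ,\nabla_aQ\rangle+r=0. \tag{2}$$

"Classical" means that $Q$ is $C^{1,2}$ on each interval $[k,k+1)$ and extends continuously to its right endpoint, that $Q(k^-,\cdot)=\mathcal PQ(k,\cdot)$, and that $Q(T^-,\cdot)=0$ if $T<\infty$.

Lemma 3.1 confirms that $Q$ is the Q-function of $\Psi^\circ$. We write $J^\circ=J(\Psi^\circ)$.

The learner knows $\alpha,\gamma,T$, the noise schedule and its own noise $B$. It does not know $F,\Sigma_s,\mathcal P$ or $r$. A *rollout* reveals the trajectory and a $[0,1]$-valued signal whose conditional mean is the return. With *online* access, rollouts start from the initial distribution. With *resets*, they may also start from any previously visited $x$.

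### 2.3 Features and time discretization

The learner has a feature map $G(x)\in\mathbb R^{m\times d}$ of operator norm at most $L$. At *depth* $K\in\mathbb N$ we set $G_t=G(x_{\lfloor Kt\rfloor/K})$, and at depth $\infty$ we set $G_t=G(x_t)$. For $b=0$, the score $G_t\theta$ at finite depth is a sampler with $K$ Euler–Maruyama steps per unit of time.

**Assumption 2.2 ($\zeta$-realizability).** There are a fixed point with $|\Psi^\circ|\le L$ and a vector $\theta^\circ\in\Theta$ such that

$$\mathbb E^u\int_{t_0}^T\gamma^{t-t_0}\,|\Psi^\circ(x_t)-G_t\theta^\circ|^2\,dt\le\zeta^2$$

for every policy with $|u|\le2L$ and every starting point whose time $t_0$ is on the grid.

*Exact realizability* means $\Psi^\circ=G\theta^\circ$, which gives $\zeta=0$ at depth $\infty$. For Lipschitz features and bounded coefficients it gives $\zeta=O(K^{-1/2})$ at depth $K$. The features may be arbitrarily nonlinear in $(s,a)$, so the action distributions may be multimodal. Nothing is assumed about the Q-function of any other policy.

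## 3. A fixed-point score is its own critic

**Lemma 3.1.** *Let $\Psi^\circ$ be a fixed point, and run any policy $u$ from a point $x$ at time $t_0$. With $\gamma_t=\gamma^{t-t_0}$ and integrals over $[t_0,T)$,*

$$\alpha\int\gamma_t\,r\,dt=\alpha Q(x)+\int\gamma_t\langle\Psi^\circ,u-\Psi^\circ\rangle\,dt+\int\gamma_t\sigma_t\langle\Psi^\circ,dB\rangle+\mathcal N, \tag{3}$$

*where $\mathcal N$ is the terminal value of a centered square-integrable martingale orthogonal to $B$.*

Apart from the noise $\mathcal N$, the Q-function enters (3) only through its initial value. Taking expectations gives

$$J(u)=J^\circ+\frac1\alpha\,\mathbb E^u\int_0^T\gamma^t\langle\Psi^\circ,u-\Psi^\circ\rangle\,dt. \tag{4}$$

Define the penalized return $J_\alpha(u)=J(u)-\frac1{4\alpha}\mathbb E^u\int_0^T\gamma^t|u|^2dt$. Completing the square in (4) yields

$$J^\circ-J_\alpha(2\Psi)=\frac1\alpha\,\mathbb E^{2\Psi}\int_0^T\gamma^t|\Psi-\Psi^\circ|^2\,dt. \tag{5}$$

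Thus $J^\circ=\max_uJ_\alpha(u)$, and the maximum is attained at $2\Psi^\circ$. In particular, no policy with $|u|\le C$ has return above $J^\circ+C^2T_\gamma/(4\alpha)$.

Identity (5) is the reason our algorithms fit $\Psi$ but execute $2\Psi$: the loss is then of second order in the fitting error. Since $J\ge J_\alpha$, we prove the upper bounds for $J_\alpha$ and the lower bounds for $J$. This is the stronger statement in both cases.

## 4. Learning a realizable Q-score

### 4.1 Episodic setting with resets

Let $h=1/\lceil400L^2/\sigma^2\rceil$, and split $[0,T)$ into $H=T/h$ *windows* $W_j=[jh,(j+1)h)$. The algorithm keeps a parameter $\theta_j\in\Theta$ for each window, and its current score is $\Psi_t=G_t\theta_j$ on $W_j$.

A *probe* for window $j$ is a pair $p=(x,\eta)$, with $x$ a point at time $jh$ and $\eta\in\Theta$. A rollout from $p$ starts at $x$, uses $u=2G_t\eta$ on $W_j$, and uses $u=2\Psi$ afterwards. For such a rollout define

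$$M(p)=\mathbb E\int_{W_j}G_t^\top G_t\,dt,\qquad Z=\int_{W_j}\sigma_t^{-1}G_t^\top dB_t,\qquad Y=\int_{jh}^T\big(\alpha r-\langle\Psi,u-\Psi\rangle\big)\,dt .$$

The observed return signal is used for $\int r\,dt$.

> **Algorithm 1: Q-score matching with resets**
>
> Start with $\theta_j=0$, empty buffers $\mathcal D_j$, and $\hat\Lambda_j=\lambda I$. Repeat the following sweep.
>
> 1. Draw $n$ rollouts of $2\Psi$ from the initial distribution, and $n$ rollouts from each buffered probe.
> 2. Whenever one of these rollouts begins a window $W_i$ under the current score, form the probe $p=(x_{ih},\theta_i)$. Compute an estimate $\hat M(p)$ from $n$ fresh one-window rollouts.
> 3. If some such probe has $\operatorname{tr}(\hat\Lambda_i^{-1}\hat M(p))>1$, add the first one to $\mathcal D_i$, add $\hat M(p)$ to $\hat\Lambda_i$, and end the sweep.
> 4. Otherwise the sweep is *quiet*. Let $\hat g_j$ be the sum over $p\in\mathcal D_j$ of the sample means of $YZ$. For all $j$, set
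> $$\theta_j\leftarrow\arg\min_{\theta\in\Theta}\ \theta^\top\hat\Lambda_j\theta-2\theta^\top\hat g_j .$$
>
> After $Hk_1+1$ consecutive quiet sweeps, return the score $\hat\Psi$ that was rolled out in the last of them.

The parameters $\lambda,n,k_1$ are given in Appendix A.2. Correlating a return with the action noise extracts the action gradient of its conditional mean. Step 4 is therefore a score-matching regression in which that gradient is never formed explicitly.

**Theorem 4.1 (Polynomial time with resets).** *There is a polynomial $\mathsf p$ in $d,L,T,\alpha,1/\alpha,1/\sigma,1/\varepsilon$ with the following property. Consider the episodic setting with resets, at depth $\infty$ or at a depth divisible by $1/h$. Let $\varepsilon,\delta\in(0,1/2)$, and suppose Assumption 2.2 holds with $\zeta\le1/\mathsf p$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\Psi$ with*

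$$J(2\hat\Psi)\ \ge\ J_\alpha(2\hat\Psi)\ \ge\ J^\circ-\varepsilon .$$

*It uses at most $\mathsf p\log^2(1/\delta)$ rollouts, and at most as many arithmetic operations outside the rollouts.*

The proof is in Appendix A.2. At depth $K$, a rollout costs the learner $KT$ feature evaluations and $\operatorname{poly}(K,T,d,m)$ arithmetic operations.

Extrapolation from a buffer magnifies errors by a factor of about $\sqrt d$, which would ordinarily compound over the horizon. Here the errors $e_i$ in later windows affect window $j$ only through $\sum_{i>j}e_i^2$. Below an inverse-polynomial threshold, the squaring outweighs the magnification.

By (5), Girsanov's theorem and Pinsker's inequality, the trajectory laws of $2\hat\Psi$ and $2\Psi^\circ$ are within $\sqrt{\alpha\varepsilon}/\sigma$ in total variation. The mass of every mode of the optimal penalized policy is therefore recovered to that accuracy.

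If the state is a deterministic function of the action path, then replaying a stored action path implements a reset. This gives the following.

**Corollary 4.2.** *If the initial point, the state dynamics and the kernel $\mathcal P$ are deterministic, and the learner can reuse its own action noise, then Theorem 4.1 holds with online access. The return signal may still be noisy.*

### 4.2 Online and discounted settings

Neither resets nor a finite horizon is needed for sample efficiency.

**Theorem 4.3 (Online regret).** *Suppose Assumption 2.2 holds with known $\zeta$, in the episodic or the discounted setting. For $N\ge2$ and $\delta\in(0,1/2)$, there is an online algorithm whose policies $u_1,\dots,u_N$ satisfy, with probability at least $1-\delta$,*

$$\sum_{i=1}^N\big(J^\circ-J_\alpha(u_i)\big)=O\!\left(\Big(1+\frac{L^2T_\gamma}\alpha\Big)d^2\sqrt N\log^{3/2}\frac N\delta+\frac{dL\sqrt{T_\gamma\log N}}{\alpha}\,\zeta N\right).$$

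*Each full trajectory counts as one episode. The algorithm uses only its return signal and the matrix $\int\gamma^tG_t^\top G_t\,dt$.*

The algorithm and proof are in Appendix A.3. The algorithm solves a nonconvex optimization problem, and the next theorem shows that some intractable step is unavoidable.

A *polynomial-time learner* is a randomized Turing machine that runs in time polynomial in $d,L,T_\gamma,\alpha,1/\alpha,1/\sigma,1/\varepsilon$. It observes and acts at rational times of its choice, reads real quantities to any precision it requests, and outputs a policy that can be run in polynomial time in the same way. It need not use the score class or bounded scores, and it may choose its own action noise.

**Theorem 4.4 (Resets and a finite horizon are both needed).** *Suppose that a polynomial-time learner returns, with probability at least $2/3$, a policy with $J\ge J^\circ-\varepsilon$ on every exactly realizable instance with $m=1$ and $1\le\sigma_t^2\le2$, in either of the following cases:*

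*(a) the episodic setting with online access;*

*(b) the discounted setting with resets.*

*Then* NP = RP.

The proof is in Appendix A.4. The environment owes the learner a *debt* $z(w^*)$, where $z$ is a known polynomial and $w^*$ is the unknown solution of a formula. It keeps postponing payment, and the debt accrues interest. We show that the environment can always either read $w^*$ off from $z$, or ask a binary question such that both answers shrink $z$. Hence it can be simulated without knowing $w^*$. Over a finite horizon the debt eventually falls due, but only a learner with resets is likely to get that far.

### 4.3 Pedagogical example: direction alone is not enough

The optimality condition of Psenka et al. (2024, Theorem 4.3) reads $\Psi^*=\alpha_{s,a}\nabla_aQ^{\Psi^*}$, with a factor that may vary with $(s,a)$. Their algorithm uses a constant factor. The constant matters, because it lets the score encode the size of the gradient as well as its direction.

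**Proposition 4.5.** *There is a family of episodic problems with $T=2$, $L=1$ and $\sigma=d^{-1/2}$ with the following properties. In each problem, an optimal policy among scores of norm at most $1$ lies in the linear class, is a positive multiple of its Q-score at each point, and has return at least $1/2$. For every online learner using scores of norm at most $2$, there is a problem in which it collects any reward in $N$ episodes with probability at most $2Ne^{-d/128}$.*

The proof is in Appendix A.5.

## 5. Conclusion

For linear score models, representing one QSM fixed point is enough to match its return with polynomially many rollouts. Computation is also polynomial over a finite horizon with resets. Unless NP = RP, it is not polynomial in the other three combinations of horizon and access that we considered.

The polynomial in Theorem 4.1 is large, and we do not know whether the factor $d^2$ in Theorem 4.3 is tight. The hard instances are worst-case constructions. Nonlinear score classes and learned noise covariances remain open.

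## Appendix A. Proofs

Sections A.2 and A.3 use Lemma 3.1. The sections can otherwise be read in any order, and symbols introduced in a section are local to it.

### A.1 Proof of Lemma 3.1

Between integer times, Itô's formula, (2) and $\alpha\nabla_aQ=\Psi^\circ$ give

$$d(\alpha\gamma_tQ)=\gamma_t\big(\langle\Psi^\circ,u-\Psi^\circ\rangle-\alpha r\big)dt+\gamma_t\sigma_t\langle\Psi^\circ,dB\rangle+\alpha\gamma_t\langle\nabla_sQ,\Sigma_s\,dB^s\rangle .$$

At integer times, $\alpha\gamma_tQ$ has a bounded jump with conditional mean zero. Let $\mathcal N_t$ be the sum of these jumps and the integral against $B^s$. It has zero covariation with $B$.

By the displayed identity, $\mathcal N_t$ is a bounded process minus an $L^2$-bounded martingale. Hence $\sup_t|\mathcal N_t|\in L^2$, and dominated convergence shows that $\mathcal N_t$ is a true martingale. Let $t\to T$ and use $\gamma_tQ(x_t)\to0$. ∎

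Noise in the return signal is centered given the trajectory, so it changes none of the expectations below.

### A.2 Proof of Theorem 4.1

**Parameters.** For $\Delta\in(0,1]$, let $\lambda=\Delta^2/144$, and let $C$ be the least positive integer with $(3/2)^C>(1+CL^2h/\lambda)^d$. Then $C=O(d\log(2+dL^2/\lambda))$. Take $\Delta$ to be the largest power of $1/2$ such that

$$24H\sqrt C\,\Delta\le\sigma,\qquad 8H\Delta^2\le\alpha\varepsilon. \tag{6}$$

Since $C$ is logarithmic in $1/\Delta$, the number $1/\Delta$ is polynomially bounded. Take $\rho\le1$ maximal subject to

$$48\sqrt C\,L^2T\sqrt\rho\le\sigma\Delta,\qquad16L^2T\rho\le\alpha\varepsilon. \tag{7}$$

Let $k_1\ge1$ be minimal with $4^{k_1}\Delta\ge6\sqrt{\lambda+CL^2h}$. The condition on $\zeta$ is

$$\zeta\le\min\big\{\lambda/(100CL\sqrt T),\ \sqrt{\alpha\varepsilon}/4\big\}. \tag{8}$$

We abort if a buffer reaches $C$ probes. There are then at most $(HC+1)(Hk_1+1)$ sweeps.

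**The good event.** Put $\Lambda_j=\lambda I+\sum_{p\in\mathcal D_j}M(p)$. For a probe $p$ of window $j$, put $\ell(p)=\operatorname{tr}(\Lambda_j^{-1}M(p))$. A *source* is a buffered probe or the initial distribution. Call a rollout *bad* if one of the probes formed from it in Step 2 has $\ell>2$. The good event is that the following statements hold in every sweep.

1. Every estimate satisfies $\|\hat M(p)-M(p)\|\le\lambda/(10Cd)$.
2. Every sample mean of $YZ$ is within $\lambda/(20C)$ of its expectation.
3. Every source whose rollouts are bad with probability above $\rho$ produces a bad rollout.

Given the past, each statement concerns $n$ independent samples. The sampled matrices have norm at most $L^2h$. Also $|Y|\le\alpha+3L^2T$, and each coordinate of $Z$ is a stochastic integral with quadratic variation at most $L^2h/\sigma^2\le1$. So the coordinates of $YZ$ are sub-Gaussian with a polynomial parameter. Statement 3 fails for a given source with probability at most $e^{-\rho n}$.

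The number of statements is at most $n$ times a polynomial. By a union bound, the good event has probability at least $1-\delta$ for $n$ equal to a polynomial times $\log(1/\delta)$. This also gives the claimed number of rollouts. We work on the good event from now on.

**The buffers stay small.** Statement 1 gives $\|\hat\Lambda_j-\Lambda_j\|\le\lambda/10$, so $0.9\Lambda_j\preceq\hat\Lambda_j\preceq1.1\Lambda_j$. Since $\hat\Lambda_j\succeq\lambda I$,

$$\ell(p)/1.1-0.1\ \le\ \operatorname{tr}(\hat\Lambda_j^{-1}\hat M(p))\ \le\ \ell(p)/0.9+0.1. \tag{9}$$

Every added probe therefore has $\ell>1/2$, and it multiplies $\det\Lambda_j$ by at least $1+\ell>3/2$. After $C$ additions we would have $(3/2)^C\le(1+CL^2h/\lambda)^d$, contrary to the choice of $C$. So the algorithm does not abort.

By (9), every probe with $\ell>2$ triggers Step 3. Hence, in a quiet sweep, a rollout from any source is bad with probability at most $\rho$.

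**The regression target.** Fix a quiet sweep. Write $\psi_t=G_t\theta^\circ$ and $e_j=\|\theta_j-\theta^\circ\|_{\Lambda_j}$. For a rollout from $p\in\mathcal D_j$, Lemma 3.1 gives

$$Y=\alpha Q(x)+X_0+X_1-X_2+\int_{jh}^T\sigma_t\langle\Psi^\circ,dB\rangle+\mathcal N,$$

where

$$X_0=\int_{jh}^T\langle\Psi^\circ-\psi,\,u-\Psi^\circ-\psi\rangle\,dt,\qquad X_1=\int_{W_j}\langle\psi-\Psi,\,u-\psi-\Psi\rangle\,dt,\qquad X_2=\int_{(j+1)h}^T|\Psi-\psi|^2\,dt .$$

The expression for $X_2$ uses $u=2\Psi$ after $W_j$. Multiply by $Z$ and take expectations. The constant and $\mathcal N$ contribute nothing, and the Itô isometry gives

$$\mathbb E[YZ]=M(p)\theta^\circ+\mathbb E[Z(X_1-X_2)]+\Big(\mathbb E[ZX_0]+\mathbb E\int_{W_j}G_t^\top(\Psi^\circ-\psi)\,dt\Big). \tag{10}$$

For every vector $v$ we have $\|\langle v,Z\rangle\|_{L^2}\le\|v\|_{M(p)}/\sigma\le|v|$. Also $\|X_0\|_{L^2}\le4L\sqrt T\zeta$. By (8), the bracket in (10) has norm at most $5L\sqrt T\zeta\le\lambda/(20C)$.

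Cauchy–Schwarz and the choice of $h$ give

$$\|X_1\|_{L^2}\le4L\sqrt h\,\|\theta_j-\theta^\circ\|_{M(p)}\le\tfrac\sigma5\,\|\theta_j-\theta^\circ\|_{M(p)} .$$

The vector $Z$ is known at the end of $W_j$. Conditioning at the start of each later window therefore gives $\mathbb E[ZX_2]=\mathbb E[Z\bar X_2]$, where

$$\bar X_2=\sum_{i>j}\|\theta_i-\theta^\circ\|^2_{M(x_{ih},\theta_i)} .$$

On a rollout that is not bad, $M(x_{ih},\theta_i)\preceq2\Lambda_i$ for all $i>j$. On every rollout, $\bar X_2\le4L^2T$. Thus

$$\|\bar X_2\|_{L^2}\le w_j:=2\sum_{i>j}e_i^2+4L^2T\sqrt\rho .$$

Summing over the buffer and applying Cauchy–Schwarz, we get for every $v$

$$\Big|\sum_{p\in\mathcal D_j}\mathbb E\big[\langle v,Z\rangle(X_1-X_2)\big]\Big|\le\|v\|_{\Lambda_j}\Big(\frac{e_j}5+\frac{\sqrt C\,w_j}\sigma\Big). \tag{11}$$

**One update.** By (10) and statements 1 and 2,

$$\hat g_j-\hat\Lambda_j\theta^\circ=\sum_{p\in\mathcal D_j}\mathbb E[Z(X_1-X_2)]+y,\qquad|y|\le1.2\lambda .$$

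Let $\theta_j^+$ be the minimizer in Step 4, and put $v=\theta_j^+-\theta^\circ$. Since $\theta^\circ\in\Theta$, first-order optimality gives $\|v\|^2_{\hat\Lambda_j}\le\langle\hat g_j-\hat\Lambda_j\theta^\circ,v\rangle$. Together with (11) and $|v|\le\|v\|_{\Lambda_j}/\sqrt\lambda$, this yields

$$0.9\,e_j^+\le e_j/5+\sqrt C\,w_j/\sigma+1.2\sqrt\lambda .$$

Consequently

$$e_j^+\le\frac{e_j}4+\frac{4\sqrt C}\sigma\sum_{i>j}e_i^2+\frac{8\sqrt C\,L^2T\sqrt\rho}\sigma+2\sqrt\lambda. \tag{12}$$

Inequality (12) still holds if Step 4 returns a point of $\Theta$ within $\sqrt\lambda/2$ of the minimizer in the $\hat\Lambda_j$-norm. Projected gradient descent finds such a point in polynomial time.

**Backward induction.** Suppose $e_i\le\Delta$ for all $i>j$. By (6), (7) and the choice of $\lambda$, each of the last three terms of (12) is at most $\Delta/6$. Hence

$$e_j^+\le e_j/4+\Delta/2 .$$

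We always have $e_j\le2\sqrt{\lambda+CL^2h}$, and the matrices $\Lambda_j$ do not change during a run of quiet sweeps. After $k_1$ quiet sweeps, $e_{H-1}\le\Delta$, and this persists. After $k_1$ more, the same is true of $e_{H-2}$, and so on. After $Hk_1$ quiet sweeps, every $e_j$ is at most $\Delta$.

The next sweep is also quiet, so a rollout from the initial distribution is bad with probability at most $\rho$. Conditioning at the start of each window, as above, gives

$$\mathbb E^{2\hat\Psi}\int_0^T|\hat\Psi-\psi|^2dt\le2H\Delta^2+4L^2T\rho\le\alpha\varepsilon/2 .$$

By (8) and the triangle inequality, $\mathbb E^{2\hat\Psi}\int_0^T|\hat\Psi-\Psi^\circ|^2dt\le\alpha\varepsilon$. Identity (5) completes the proof. ∎

### A.3 Proof of Theorem 4.3

**Residuals.** A hypothesis is a pair $f=(v,\theta)\in[0,1]\times\Theta$. For an episode played with $u=2G_t\eta$, let $R$ be the return signal and put

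$$A=\frac1\alpha\int_0^T\gamma^tG_t^\top G_t\,dt,\qquad \ell(f)=v+2\eta^\top A\theta-\theta^\top A\theta-R .$$

With $U=1+3L^2T_\gamma/\alpha$, the function $\ell$ is bounded by $U$ and is $2U$-Lipschitz. We use three facts.

1. By (4) and Assumption 2.2, $f^\circ=(J^\circ,\theta^\circ)$ satisfies $|\mathbb E\ell(f^\circ)|\le\zeta':=4L\sqrt{T_\gamma}\,\zeta/\alpha$ for every $\eta$.
2. $\mathbb E\ell(v,\eta)=v-J_\alpha(2G\eta)$.
3. $\mathbb E\ell(f)=\langle y_\eta,\phi(f)\rangle$, where $\phi(f)=(1,v,\theta,\theta\theta^\top)$ and $y_\eta=\mathbb E(-R,1,2A\eta,-A)$. These vectors have dimension $d'=d^2+d+2$, and they satisfy $|\phi|^2\le4$ and $|y_\eta|^2\le2dU^2$.

**Algorithm.** Set

$$k_0=\lfloor d'\log_2(1+N)\rfloor+1,\qquad\beta_0=8U\sqrt{k_0\log(4N/\delta)},\qquad\beta=\beta_0+\zeta'\sqrt N .$$

The algorithm runs in phases. Let $S_{i,n}(f)$ be the sum of $\ell(f)$ over the first $n$ episodes of phase $i$, and let $n_i$ be the length of that phase. At the start of phase $i$, choose $f_i=(v_i,\theta_i)$ to maximize $v$ subject to

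$$\sum_{j<i}S_{j,n_j}(f)^2/n_j\le\beta^2. \tag{13}$$

If (13) is infeasible, choose arbitrarily. Play $2G\theta_i$ until $S_{i,n}(f_i)>4\beta\sqrt n$, which *completes* the phase, or until $N$ episodes have been played in total. Write $y_i=y_{\theta_i}$.

**Concentration.** Imagine $N$ independent episodes drawn in advance for each phase, and put

$$\xi_{i,n}(f)=\big(S_{i,n}(f)-n\langle y_i,\phi(f)\rangle\big)/\sqrt n .$$

Set $\xi_{i,n}=0$ for phases that never start. Given the earlier phases, $\xi_{i,n}(f)$ is sub-Gaussian with variance proxy $U^2$. So the conditional mean of $\exp(\max_n\xi_{i,n}(f)^2/4U^2)$ is at most $\sqrt2N$.

Multiply these bounds over the first $k_0$ phases and apply Markov's inequality. Then take a union bound over an $N^{-1/2}$-net of at most $(4N)^{d+1}$ hypotheses. Moving to the nearest net point changes each $\xi_{i,n}$ by at most $4U$. With probability at least $1-\delta$, we obtain for all $f$

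$$\Big(\sum_{i\le k_0}\max_{n\le N}\xi_{i,n}(f)^2\Big)^{1/2}\le2U\sqrt{2k_0\log(4N/\delta)}+4U\sqrt{k_0}\le\beta_0. \tag{14}$$

**Regret of a phase.** Assume (14) and let $i\le k_0$. By fact 1, $f^\circ$ satisfies (13), so $v_i\ge J^\circ$. By fact 2, each episode of phase $i$ has regret at most $\Delta_i=\langle y_i,\phi(f_i)\rangle$.

The phase was not complete after $n_i-1$ episodes, so $(n_i-1)\Delta_i\le5\beta\sqrt{n_i}$. Since $\Delta_i\le U\le\beta$, the regret of the phase is at most $6\beta\sqrt{n_i}$.

**Number of phases.** Let $V_i=U^2I+\sum_{j<i}n_jy_jy_j^\top$. By (13) and (14),

$$\|\phi(f_i)\|_{V_i}^2\le4U^2+4\beta^2\le5\beta^2 .$$

If phase $i$ is completed, then $\sqrt{n_i}\,\Delta_i\ge3\beta$. Cauchy–Schwarz gives $n_i\|y_i\|^2_{V_i^{-1}}\ge9/5$, so $\det V_{i+1}\ge2\det V_i$. On the other hand, bounding the determinant through the trace gives

$$\det V_{i+1}/\det V_1\le(1+2dN/d')^{d'}\le(1+N)^{d'} .$$

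So phase $k_0$ is never completed. The total regret is at most $6\beta\sum_i\sqrt{n_i}\le6\beta\sqrt{k_0N}$, which is the stated bound. ∎

### A.4 Proof of Theorem 4.4

We use the theorem of Valiant and Vazirani (1986): NP = RP if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every uniquely satisfiable 3-CNF formula. Fix such a formula on $n\ge4$ variables, with solution $w^*\in\{\pm1\}^n$.

**Polynomials.** Let $\mathcal V$ be the space of polynomials of degree at most 4 on $\{\pm1\}^n$, with the inner product of the uniform measure. Let $d=\dim\mathcal V=O(n^4)$. The monomials are orthonormal, so $|y(w)|\le\sqrt d\,\|y\|$ for $y\in\mathcal V$.

A *cell* is a subcube that fixes at most four variables. It is *forbidden* if the fixed values falsify a clause. Let $\mathcal I$ be the span of the constant $1$ and the indicators of forbidden cells. Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\mathcal I^\perp$, and define

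$$\operatorname{val}(y)=y(w^*)-(\Pi y)(w^*).$$

This number can be computed without $w^*$. Write $y-\Pi y$ as a combination of $1$ and forbidden indicators. The indicators vanish at $w^*$, so $\operatorname{val}(y)$ is the coefficient of $1$. Both $\Pi$ and $\operatorname{val}$ are rational linear maps computable in polynomial time.

**Lemma A.1.** *Let $0\ne z\in\mathcal I^\perp$. Put $\mu(E)=\langle z,1_E\rangle$, and let $\bar\mu$ be the maximum of $|\mu(E)|$ over cells. Then $\bar\mu\ge\|z\|/(16\sqrt d)$. Moreover, in polynomial time one can find either two disjoint cells with $\mu>\bar\mu/100$, or the assignment $w^*$.*

*Proof.* Each coefficient of $z$ is a signed sum of at most 16 values of $\mu$. This gives the first claim.

Call a cell *heavy* if $\mu>\bar\mu/100$. We can enumerate all cells, so suppose that any two heavy cells intersect. Choose four variables that include those fixed by a cell attaining $\bar\mu$. They split the cube into 16 cells, whose total mass is zero because $z\perp1$. Their positive masses therefore sum to at least $\bar\mu$, and so do their negative masses in absolute value. Hence one of the 16 cells is heavy, and by disjointness only one.

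Each of the other 15 cells disagrees with the heavy one in at least one of the four variables. So, for one of these variables, the eight cells that disagree in it have total mass at most $-\bar\mu/4+8\bar\mu/100$. The complementary half-cube $E_0$ then has $\mu(E_0)\ge\bar\mu/6$.

For each $i$, exactly one of the two sets $E_0\cap\{w_i=\pm1\}$ is a heavy cell. Let $\hat w_i$ be the corresponding value. The variables of any clause split $E_0$ into at most eight cells, one of which has mass at least $\bar\mu/48$. That cell is heavy, so it meets every $E_0\cap\{w_i=\hat w_i\}$. It therefore assigns the values of $\hat w$ to the variables of the clause. Its mass is nonzero, so it is not forbidden. Thus $\hat w$ satisfies every clause, and $\hat w=w^*$. ∎

**Constants.** Set

$$D=3200d,\qquad\gamma_0=1-\frac1{8D^2},\qquad\alpha=80D^2,\qquad T_0=8D^2n+1 .$$

In case (a), take $\gamma=1$ and $T=T_0$. In case (b), take $\gamma=\gamma_0$. Rewards will be normalized later.

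A *round* is an interval $[k,k+1)$. From now on, $t\in[0,1)$ denotes time within the round. The action is reset to $0$ at the start of each round, the base drift is zero, and $\sigma_t^2=\gamma^{-t}$.

**A binary question.** Define $q$ by $q(a)=1$ for $a\le0$, $q(a)=1-2a^2$ on $[0,\frac12]$, $q(a)=2(1-a)^2$ on $[\frac12,1]$, and $q(a)=0$ for $a\ge1$. Then $|q'|\le2$ and $|q''|\le4$. Let $\omega(t)=\int_t^1\gamma^{-\tau}d\tau$, let $\xi$ be a standard normal variable, and put

$$f(t,a)=c+\frac1{2\alpha}\log\mathbb E\exp\big(-2\alpha\,q(a+\sqrt{\omega(t)}\,\xi)\big).$$

The constant $c$ is chosen so that $f(0,0)=0$. Since $\omega(0)\ge1$ and $\Pr(\xi\ge1)\ge e^{-2}$, we have $0\le c\le1/\alpha$. The function $e^{2\alpha f}$ solves the backward heat equation, so

$$\partial_tf+\gamma^{-t}\big(\tfrac12f_{aa}+\alpha f_a^2\big)=0,\qquad f(1,a)=c-q(a),\qquad|f_a|\le2. \tag{15}$$

**The environment.** The state consists of a *debt* $z\in\mathcal I^\perp$, a *payment* $p\in\mathbb R$, a termination flag, and a *question*. A question is a pair of disjoint cells $E_+,E_-$, and "no question" means $E_\pm=\emptyset$. The state is constant during a round, and the reward rate is $\gamma^{-t}p$. Initially $z=0$ and $p=0$. To *settle* means to replace $(p,z)$ by $(p+z(w^*),0)$.

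At the start of round $k$, the first applicable rule is used.

1. If the episode has terminated, there is no question.
2. In the last round of case (a), settle and ask no question.
3. If $k<n$, ask $E_\pm=\{w_{k+1}=\pm1\}$. We call these $n$ rounds the *quiz*.
4. If $\|z\|\le D$, ask no question.
5. Apply Lemma A.1. If it returns two cells, ask them. If it returns $w^*$, settle and ask no question.

At the end of a round with final action $a$, draw three independent variables: $\chi_\pm\sim\operatorname{Bernoulli}(q(\pm a))$, and $\tilde c\in\{0,1/\alpha\}$ with mean $c$. Put

$$v=(\tilde c-\chi_+)1_{E_+}+(\tilde c-\chi_-)1_{E_-},\qquad z'=\frac{\Pi(z+v)}{\gamma_0},\qquad p'=\frac{\operatorname{val}(z+v)}{\gamma_0}.$$

In case (b), the next round starts from $(p',z')$. In case (a), it does so with probability $\gamma_0$. Otherwise the episode terminates, and $p=0$ and $z=0$ from then on. Settling preserves $p+z(w^*)$. In both cases, therefore,

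$$\gamma\,\mathbb E\big[p_{\rm next}+z_{\rm next}(w^*)\mid z,v\big]=(z+v)(w^*). \tag{16}$$

**The debt stays bounded.** We claim that $\|z\|\le2D$ for every sequence of actions. We always have $\|v\|\le1$, and $\gamma_0^n\ge0.9$. So $\|z\|\le2n\le D$ up to the end of the quiz. Under rule 4, $\|z'\|\le D/\gamma_0\le2D$.

Suppose rule 5 asks a question while $D<\|z\|\le2D$. Lemma A.1 gives $\bar\mu\ge200$. Whatever the action, at least one of $\chi_\pm$ equals 1. Both cells are heavy, so

$$\langle z,v\rangle\le2\bar\mu/\alpha-\bar\mu/100\le-\bar\mu/200\le-1 .$$

It follows that

$$\|\Pi(z+v)\|^2\le\|z\|^2+2\langle z,v\rangle+1\le4D^2-1\le4D^2\gamma_0^2,$$

which proves the claim. Consequently $|p|\le2(1+\sqrt d)+2D\sqrt d\le D^2$. We restrict the state space to reachable states.

**The fixed point is realizable.** Define

$$Q=\gamma^{-t}\Big[(1-t)p+z(w^*)+1_{E_+}(w^*)f(t,a)+1_{E_-}(w^*)f(t,-a)\Big].$$

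This function is bounded, and at most one of the two indicators is nonzero. By (15), it solves (2) with $\Psi^\circ=\alpha\,\partial_aQ$. It equals $p+z(w^*)$ at the start of a round, and $\gamma^{-1}\mathbb E[(z+v)(w^*)\mid a]$ at the end. So (16) gives the jump condition, and rule 2 gives the terminal condition. Hence $\Psi^\circ$ is a fixed point, and $J^\circ=0$.

Moreover, $\Psi^\circ$ is the value at $w^*$ of the polynomial

$$\alpha\gamma^{-t}\big[f_a(t,a)1_{E_+}-f_a(t,-a)1_{E_-}\big].$$

Let $G$ be $\sqrt d$ times the coefficient vector of this polynomial. Let $\theta^\circ$ be $d^{-1/2}$ times the vector of monomials evaluated at $w^*$. Then $\Psi^\circ=G\theta^\circ$, $|\theta^\circ|=1$ and $\|G\|\le4\alpha\sqrt d$. The map $G$ does not depend on $w^*$.

**A good policy reveals $w^*$.** Let $v_k$ be the increment in round $k$. Summing (16) over rounds shows that, for any way of choosing actions,

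$$J=\mathbb E\sum_k\gamma^kv_k(w^*).$$

We always have $v_k(w^*)\le1/\alpha$. The expected discounted number of rounds before termination is at most $8D^2$.

Call the answer in quiz round $k$ *wrong* if its final action satisfies $a\,w^*_{k+1}\le0$. In that case $v_k(w^*)=\tilde c-1$. Therefore

$$J\le0.1-0.9\Pr(\text{some quiz answer is wrong}).$$

If $J\ge-0.1$, this probability is at most $2/9$. Termination during the quiz has probability at most $0.1$. So, with probability at least $2/3$, the signs of the quiz actions spell out $w^*$.

**Normalization.** Replace $r$ by $(r+2D^2)/(4D^2T_0)$. Since $T_\gamma\le T_0$, returns now lie in $[0,1]$. The same field $\Psi^\circ$ is a fixed point for the constant $4D^2T_0\alpha$, and accuracy $0.1$ becomes $\varepsilon=1/(40D^2T_0)$. All parameters are polynomial in $n$.

**Simulation.** After $k$ rounds, $z$ and $p$ are rational with $\operatorname{poly}(n,k)$ bits. Features, rewards and coin biases are given by elementary functions and Gaussian integrals of exponentials of piecewise quadratics. They can be computed to $b$ bits in time $\operatorname{poly}(n,b)$. Actions affect transitions only through the Lipschitz biases $q(\pm a)$. Hence transitions can be sampled with exponentially small error in total variation.

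The assignment $w^*$ is needed only to settle. Under rule 5 it is supplied by Lemma A.1. So in case (b) the whole environment, including resets, can be simulated from the formula alone. In case (a) the only remaining obstacle is rule 2. An online episode reaches that rule with probability $\gamma_0^{T_0-1}\le e^{-n}$, whatever the learner does. Polynomially many episodes can therefore be simulated with negligible error.

Run the learner in the simulated environment, and then run its output policy through one quiz. This produces $w^*$ with probability at least $4/9-o(1)$. Hence NP = RP. ∎

**A note on finite depth.** Theorem 4.1 applies to the instances of case (a) at polynomial depth. Indeed, before normalization, $|f_{aa}|\le4+8\alpha$, and (15) gives $df_a=f_{aa}\,(da-2\alpha\sigma_t^2f_a\,dt)$ along trajectories. Thus $\zeta\le\operatorname{poly}(n)/\sqrt K$. The same instances are therefore solvable in polynomial time with resets and hard without them.

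### A.5 Proof of Proposition 4.5

Take $m=d$, $b=0$, $a_0=0$ and $\sigma_t=d^{-1/2}$. Let $G=I$ on $[0,1)$ and $G=0$ afterwards. For a hidden unit vector $\theta$, the reward rate on $[1,2)$ is the indicator that $\langle a_1,\theta\rangle\ge1/2$. There is no other reward.

Among scores of norm at most 1, the score $G\theta$ maximizes $\langle a_1,\theta\rangle$ for every noise path. It is therefore optimal, and its return is at least $1/2$. On $[0,1)$, its Q-function is a function of $t$ and $\langle a,\theta\rangle$ with positive derivative in the latter. So $\theta$ is a positive multiple of $\nabla_aQ$ there. On $[1,2)$, both the score and the gradient vanish.

Draw $\theta$ uniformly from the sphere, and couple the learner with its run in the environment that has no rewards. The two runs agree until the first reward, and the second run is independent of $\theta$. In each episode, $|a_1|\le2+|B_1|/\sqrt d\le4$ except with probability $e^{-d/2}$. For a fixed $a_1$ with $|a_1|\le4$, the spherical cap bound gives $\Pr(\langle a_1,\theta\rangle\ge1/2)\le e^{-d/128}$. A union bound over $N$ episodes proves the claim on average over $\theta$, and hence for some $\theta$. ∎
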